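# WEAK CONVERGENCE OF STOCHASTIC APPROXIMATION PROCESSES AT FIRST PASSAGE INDICES, WITHOUT ANSCOMBE'S CONDITION

Claude

*Autonomous unpublished manuscript*

Running Head: Stopped stochastic approximation

AMS subject classification: Primary 62L20; Secondary 60F17, 60K05, 62L15.

Keywords and phrases: random indices, nonlinear renewal theory, stopping times, fixed-width intervals.

## ABSTRACT

We find the limit law, through random indices, of a convergent multivariate stochastic approximation process with vanishing, nonsummable gains. The standardized recursion is assumed to have a stable linearization. Up to a negligible remainder, the errors are martingale differences with a nonsingular limiting covariance and a Lindeberg condition. The indices are close to first passage times of an adapted statistic. This statistic has bounded upward increments, and its local growth rate is a continuous function $v$ of the standardized error, with positive mean.

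The limit is an explicit reweighting of the stationary Ornstein–Uhlenbeck law, and it equals that law if and only if $v$ is constant. The random index theorem of Frees (1983) is a special case. For gains $n^{-a}$, $0<a<1$, where Anscombe's condition fails, we construct valid fixed-width intervals from strongly consistent bias and variance estimators. For the same gains, a scalar Robbins–Monro process with bounded conditional fourth moments, stopped on the sample variance of its iterates, has a compactly supported limit.

## §1. Introduction and Summary

Inference after a stochastic approximation (SA) procedure has been halted requires the law of the estimator at the halting time. We study this law for the algorithm

$$X_{n+1}=X_n-\gamma_n\{f(X_n)+\delta_n\beta_n+\delta_n\gamma_n^{-1/2}\varepsilon_n\},\tag{1.1}$$

which seeks a root $\theta$ of $f:\mathbb R^p\to\mathbb R^p$. Here $\gamma_n$ is the gain, $\beta_n$ is a bias and $\varepsilon_n$ is an error. The constants $\delta_n$ fix the scale of the standardized error $Y_n=(X_n-\theta)/\delta_n$. The Robbins–Monro (RM) procedure has $\beta_n=0$ and $\delta_n$ proportional to $\gamma_n^{1/2}$.

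Frees (1983, Theorem 3.2) took $p=1$, $\gamma_n=1/n$, $\delta_n=n^{\tau-1/2}$ and errors obeying a strong invariance principle. He showed that the Gaussian functional limit persists through indices $N_n$ if $N_n/m_n$ converges in probability to a positive random variable for constants $m_n\to\infty$. This extended work of Sielken (1973) and McLeish (1976).

Stopping rules were later studied by Yin (1990) and Glynn and Whitt (1992), and for averaged iterates by Zhu, Chen and Wu (2023). Blanchet, Glynn and Yang (2026) start from a self-similar functional limit for an estimator and its scale. They allow infinite variance, which we do not, and obtain nonstandard terminal laws because the normalized stopping time remains random. Flamand and Brunel (2026) give a functional limit for gains $c/n$ at deterministic indices. General random index theorems are in Durrett and Resnick (1977) and Berti, Crimaldi, Pratelli and Rigo (2012).

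These general theorems rest on forms of Anscombe's (1952) condition: the standardized estimator must change little when $n$ changes by a small proportion. For $\gamma_n=n^{-a}$ with $a<1$ this is false, since $Y_n$ forgets its past in about $n^a$ steps. By Aldous (1978), the hypothesis $N_n/m_n\to1$ then cannot suffice.

Our main result, Theorem 3.2, uses the way in which the index is generated. Suppose that the procedure halts when an adapted statistic $R_n$ first exceeds a high level, and that $R_n$ grows locally like $\sum\gamma_kv(Y_k)$. Let $Z$ be the stationary Ornstein–Uhlenbeck process that arises at deterministic indices. Under A1–A6 of §2, the path around the halting time converges to the law with density

$$\frac{v(Z(0))}{E\,v(Z(0))}\;1\Big\{\int_{-t}^0v(Z(s))\,ds>0\ \text{ for all }t>0\Big\}\tag{1.2}$$

with respect to the law of $Z$. The function $v$ may change sign. Within this class of indices, the fixed-sample limit is preserved exactly when $v$ is constant.

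The case of constant $v$ contains the theorem of Frees. For gain $1/n$ it also covers nondecreasing, almost surely regularly varying sequences of stopping times, with no normalizing constants $m_n$. Nonconstant $v$ arises from ordinary procedures. In §4, a fixed-width rule with a strongly consistent variance estimator has $N_d/n_d\to1$ for constants $n_d$, and yet its terminal law has compact support. The same section gives a rule with the correct asymptotic coverage.

The proof draws on several known ideas. The time scale and the remainder condition are standard in SA (Kushner and Yin, 2003), and almost sure linearization appears in Ruppert (1982) and Pelletier (1998). Restarting just below the boundary comes from the nonlinear renewal theory of Lai and Siegmund (1977). Melfi (1992) extended that theory to perturbed Markov random walks, and his work is the closest in method to ours. In our setting $Y_n$ need not be Markov, $R_n$ is controlled from below only while $Y_n$ is bounded, and tightness at the passage time must be proved. To our knowledge, the limit (1.2) has not previously been obtained for SA.

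Assumptions are collected in §2, the limit theory is in §3, and confidence intervals are treated in §4.

## §2. Notation and Assumptions

Throughout, $\gamma_n$ and $\delta_n$ are positive constants such that, for some real $\kappa$,

$$\gamma_n\to0,\qquad\sum\gamma_n=\infty,\qquad\delta_n/\delta_{n+1}=1+\kappa\gamma_n+o(\gamma_n).\tag{2.1}$$

Put $t_n=\sum_{k<n}\gamma_k$. For any sequence $\{x_n\}$, write $x(t)=x_n$ for $t_n\le t<t_{n+1}$ and $x(t)=x_1$ for $t<0$. A filtration $\{\mathcal F_n\}$ gives $\mathcal F(t)$ in the same way. The process of interest is

$$W_n(s)=Y(t_n+s),\qquad s\in\mathbb R.$$

Fix an event $\Omega_0$ of positive probability. The limits in A2–A4 are required to hold almost surely (a.s.) on $\Omega_0$ only, so $f$ may have several roots.

**A1.** $f(x)=G(x-\theta)+o(|x-\theta|)$ as $x\to\theta$, and all eigenvalues of $H=G-\kappa I$ have positive real part.

**A2.** $\beta_n\to\beta$, a constant.

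**A3.** $X_n\to\theta$.

**A4.** $\varepsilon_n=\xi_n+e_n$, where $\xi_n$ is $\mathcal F_{n+1}$-measurable and $E(\xi_n\mid\mathcal F_n)=0$. For a constant positive definite $\Sigma$ and every $\epsilon>0$,

$$E(\xi_n\xi_n'\mid\mathcal F_n)\to\Sigma,\qquad E\big(|\xi_n|^21\{\gamma_n|\xi_n|^2>\epsilon\}\mid\mathcal F_n\big)\to0,$$

$$\max_{m:\ 0\le t_m-t_n\le1}\Big|\sum_{k=n}^m\gamma_k^{1/2}e_k\Big|\to0.$$

Let $B$ be a Brownian motion with covariance $\Sigma$, and let $\{Z(t),t\in\mathbb R\}$ be the stationary solution of

$$dZ=-(HZ+\beta)\,dt-dB.\tag{2.2}$$

Its marginal law is $\pi=N(-H^{-1}\beta,\Gamma)$, where $H\Gamma+\Gamma H'=\Sigma$.

Say that a real sequence $\{x_n\}$ has *local rate* $v$ if, a.s. on $\Omega_0$ and for every $r>0$,

$$1\Big\{\sup_{[t,t+1]}|Y|\le r\Big\}\,\sup_{0\le s\le1}\Big|x(t+s)-x(t)-\int_t^{t+s}v(Y(w))\,dw\Big|\to0\quad\text{as }t\to\infty.\tag{2.3}$$

**A5.** The real sequence $\{R_n\}$ is adapted to $\{\mathcal F_n\}$ and has local rate $v$. The function $v$ is continuous and $\pi$-integrable, with $\bar v=\int v\,d\pi>0$. Also, a.s. on $\Omega_0$,

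$$\sup_nR_n=\infty,\qquad\sup_{t\ge0,\ 0\le s\le1}\{R(t+s)-R(t)\}<\infty.$$

Define $T(u)=\min\{n:R_n>u\}$ and $S(u)=t_{T(u)}$, both infinite if there is no such $n$. Then $S(u)\to\infty$ as $u\to\infty$.

**A6.** The random indices $N_n$ satisfy $t_{N_n}-S(u_n+\eta)\to0$ in probability on $\Omega_0$, for constants $u_n\to\infty$ and a finite random variable $\eta$.

Remarks: None of $X_n$, $\beta_n$, $e_n$ need be adapted. The variable $\eta$ may depend on the whole path, and $N_n$ need not be a stopping time.

The symbol $\Rightarrow$ denotes weak convergence, in the $J_1$ topology for processes. On $D(\mathbb R)$ this topology has a metric satisfying

$$\operatorname{dist}(z,z')\le\sup_{|s|\le\ell}|z(s)-z'(s)|+2e^{-\ell}\quad\text{for all }\ell>0\tag{2.4}$$

(Whitt, 1980). A *test function* is a function $F$ with $|F|\le1$ that is 1-Lipschitz for this metric. Test functions determine weak convergence. A path on $[0,\infty)$ is extended to the left by its initial value.

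Write $P_y$ and $P_\nu$ for the law of (2.2) started at time $0$ from a point $y$ or a distribution $\nu$, and put $A(t)=\int_0^tv(Z(s))\,ds$. We use three standard facts.

(a) For $t>0$, the $P_y$-law of $Z(t)$ is a nonsingular normal law. In total variation it is continuous in $y$, and it tends to $\pi$ as $t\to\infty$, uniformly for bounded $y$.

(b) Every continuous path on $[0,t]$ that starts at $y$ lies in the support of $P_y$.

(c) By the ergodic theorem, $A(t)/t\to\bar v$ a.s. as $t\to\pm\infty$ for the stationary process. By (a), the limit as $t\to\infty$ also holds $P_y$-a.s., and in $P_y$-probability uniformly for bounded $y$.

## §3. SA Convergence Results

The main result is Theorem 3.2. It rests on an almost sure linearization and three lemmas.

We first simplify A4. The quantity

$$\big|E(\xi_n\xi_n'\mid\mathcal F_n)-\Sigma\big|+E\big\{|\xi_n|^2\min(1,\gamma_n^{1/2}|\xi_n|)\mid\mathcal F_n\big\}\tag{3.1}$$

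tends to zero a.s. on $\Omega_0$. By the Borel–Cantelli lemma there are constants $c_n\to0$ that it exceeds only finitely often, a.s. on $\Omega_0$. Whenever it exceeds $c_n$, replace $\xi_n$ by an independent $N(0,\Sigma)$ vector, adjoined to $\mathcal F_{n+1}$ on an extended space, and absorb the difference into $e_n$. All assumptions are preserved. Thus, without loss of generality, (3.1) is bounded everywhere by constants tending to zero.

Choose an inner product norm for which $|e^{-Hs}|\le e^{-\lambda s}$ for $s\ge0$, with $\lambda>0$. Fix $\rho\in(e^{-\lambda},1)$. Let $M_n=\sum_{k<n}\gamma_k^{1/2}\xi_k$, and let $U$ solve

$$U(t)=-\int_0^t(HU(s)+\beta)\,ds-M(t).$$

Put $V_0=0$ and, for integers $j\ge1$,

$$\omega_j=\sup_{j-1\le t\le j}|M(t)-M(j-1)|+\sum_{j-1<t_{n+1}\le j}\gamma_n|\xi_n|,\qquad V_j=\rho V_{j-1}+\omega_j.$$

Both $U$ and $V$ are adapted to $\mathcal F(\cdot)$. Doob's inequality gives a constant $C_0$ with

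$$E\{\omega_{j+1}\mid\mathcal F(j)\}\le C_0.\tag{3.2}$$

**Theorem 3.1**

Assume (2.1) and A1–A4. There is a constant $C_1$ such that $\sup_{[j-1,j]}|U|\le C_1(1+V_j)$ for all $j$. Moreover,

$$\sup_{[j-1,j]}|Y-U|=o(1+V_j)\quad\text{a.s. on }\Omega_0.$$

*Proof:* If $x(s)=x(0)-\int_0^sHx+w(s)$ on $[0,1]$, variation of constants gives

$$|x(s)-e^{-Hs}x(0)|\le C\sup_{[0,1]}|w|.\tag{3.3}$$

Hence $|U(j-1+s)|\le e^{-\lambda s}|U(j-1)|+C(1+\omega_j)$ for $0\le s\le 1$. Iteration proves the first claim.

On $\Omega_0$ we have $\gamma_n^{1/2}e_n\to0$. Dividing (1.1) by $\delta_{n+1}$, after subtracting $\theta$, therefore gives

$$Y_{n+1}-Y_n=-\gamma_n(HY_n+\beta)-\gamma_n^{1/2}(\xi_n+e_n)+o(\gamma_n)(1+|Y_n|+|\xi_n|).$$

Let $D=Y-U$ and $\bar D_j=\sup_{[j-1,j]}|D|$. Sum the last display over $j-1<t_{n+1}\le j-1+s$. Replacing the drift sum by an integral changes only the two end terms. Thus $D(j-1+\cdot)$ satisfies the equation preceding (3.3), with $\sup|w|=o(1)(1+V_j+\bar D_j)$. For large $j$ it follows that

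$$\bar D_j\le2|D(j-1)|+o(1+V_j),\qquad|D(j)|\le(e^{-\lambda}+o(1))|D(j-1)|+o(1+V_j).$$

Since $1+V_j\ge\rho(1+V_{j-1})$, the ratio $x_j=|D(j)|/(1+V_j)$ satisfies $x_j\le(e^{-\lambda}/\rho+o(1))x_{j-1}+o(1)$. Hence $x_j\to0$, and the second claim follows. ‡

**Lemma 3.1**

Assume (2.1) and A1–A4. Let $\Psi$ be bounded and continuous on $D[0,\infty)$, and let $r>0$. There are constants $c(t)\to0$ such that, a.s. on $\{|U(t)|\le r\}$,

$$\big|E\{\Psi(U(t+\cdot))\mid\mathcal F(t)\}-E_{U(t)}\Psi(Z)\big|\le c(t).$$

*Proof:* Suppose not. Then there are $\epsilon>0$, times $s_i\to\infty$ and events $\Lambda_i\in\mathcal F(s_i)$ of positive probability on which the difference has constant sign and modulus above $\epsilon$. Shrinking $\Lambda_i$ and taking a subsequence, we may assume that $\sup_{\Lambda_i}|U(s_i)-y|\to0$ for some $y$.

We use the martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33). It states that the partial sums of a martingale difference array converge weakly to $B$ if, for every $s$, the conditional covariances up to time $s$ sum to $s\Sigma+o_p(1)$ and the conditional Lindeberg sums are $o_p(1)$. Under $P(\cdot\mid\Lambda_i)$ these conditions hold for $M(s_i+\cdot)-M(s_i)$, by the deterministic bound on (3.1).

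The solution map of the linear equation is continuous, so $U(s_i+\cdot)\Rightarrow P_y$ under $P(\cdot\mid\Lambda_i)$. Since $E_y\Psi(Z)$ is continuous in $y$, this is a contradiction. ‡

The next lemma shows that passage times do not select the rare large excursions of the process.

**Lemma 3.2**

Under (2.1) and A1–A5,

$$\lim_{r\to\infty}\limsup_{u\to\infty}P\big(\Omega_0\cap\{V_{\lceil S(u)\rceil}>r\}\big)=0.$$

*Proof:* Put $r_0=16C_0/(1-\rho)$ and $\rho_1=\rho+C_0/r_0<1$. Call an integer $j$ *good* if $V_j\le r_0$. For $k\ge1$ define

$$\zeta_{j,k}=V_{j+k}\,1\{\text{none of }j+1,\dots,j+k-1\text{ is good}\}.$$

By (3.2), $E\{V_{j+1}\mid\mathcal F(j)\}\le\rho_1\max(V_j,r_0)$. Induction gives

$$E\{\zeta_{j,k}\mid\mathcal F(j)\}\le\rho_1^k\max(V_j,r_0).\tag{3.4}$$

In particular, there are a.s. infinitely many good integers.

*Step 1: progress from a good integer.* Fix $\epsilon>0$. Choose $c>0$ so that the second supremum in A5 is at most $c$ on $\Omega_0$, outside an event of probability $\epsilon$. By (c), there is an integer $L$ such that

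$$\rho^L\le\tfrac1{16},\qquad2^{4c/(\bar vL)}\rho_1<1,\qquad\inf_{|y|\le C_1(1+r_0)}P_y\{A(L)\ge3\bar vL/4\}\ge\tfrac78.\tag{3.5}$$

Call a good $j$ a *success* if

$$j+L\text{ is good},\qquad\max_{1\le i\le L}V_{j+i}\le16Lr_0,\qquad\int_j^{j+L}v(U)\ge\bar vL/2.$$

For good $j$ we have $E\{V_{j+i}\mid\mathcal F(j)\}\le(\rho^i+1/16)r_0$. So each of the first two requirements fails with conditional probability at most $1/8$. For the third, apply Lemma 3.1 to a continuous function of the integral that rises from $0$ at $\bar vL/2$ to $1$ at $3\bar vL/4$. For large $j$, it fails with conditional probability at most $1/4$. Hence, for some $j_0$, every good $j\ge j_0$ is a success with conditional probability at least $1/2$.

By Theorem 3.1 and (2.3), a.s. on $\Omega_0$, all sufficiently large successes satisfy

$$R(j+L)-R(j)\ge\bar vL/4.\tag{3.6}$$

Increase $j_0$ so that there is an event $\Omega_1\subset\Omega_0$, with $P(\Omega_0\setminus\Omega_1)\le2\epsilon$, on which the bound $c$ holds and (3.6) holds for all successes $j\ge j_0$.

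*Step 2: counting visits near the level.* Fix $u$ and $k\ge1$, and let $m_k=\lfloor4ck/(\bar vL)\rfloor+1$. Call $j\ge j_0$ *$k$-eligible* if it is good and $R(j)\ge u-ck$. Let $J_1$ be the first $k$-eligible integer, and let $J_{i+1}$ be the first one that is at least $J_i+m_kL$.

Trial $i$ *wins* if $J_i,J_i+L,\dots,J_i+(m_k-1)L$ are all successes. It is decided by time $J_i+m_kL$, and on $\{J_i<\infty\}$ it wins with conditional probability at least $2^{-m_k}$. Let $J_k^*$ equal $J_i+m_kL$ for the first winning trial, and $\infty$ if there is none. This is a stopping time. The expected number of trials begun before $J_k^*$ is at most $2^{m_k}$, so

$$E\,\#\{j<J_k^*:\ j\text{ is }k\text{-eligible}\}\le m_kL\,2^{m_k}.\tag{3.7}$$

On $\Omega_1$ a winning trial raises $R$ by more than $ck$. Hence $S(u)\le J_k^*$ there.

*Step 3: the last good integer.* The probability that $[j_0,S(u))$ contains no good integer tends to zero as $u\to\infty$. Otherwise, on $\Omega_1$, let $j$ be the last one and put $k=\lceil S(u)\rceil-j$. Then $R(j)\ge R(S(u))-ck>u-ck$. Thus $j$ is $k$-eligible, $j<J_k^*$, and $\zeta_{j,k}=V_{\lceil S(u)\rceil}$.

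The event that $j$ is $k$-eligible and $j<J_k^*$ belongs to $\mathcal F(j)$. Summing over $j$ and $k$, and using Markov's inequality with (3.4) and (3.7), we get

$$\limsup_{u\to\infty}P\big(\Omega_0\cap\{V_{\lceil S(u)\rceil}>r\}\big)\le2\epsilon+\frac{r_0L}{r}\sum_{k\ge1}m_k2^{m_k}\rho_1^k.$$

The series converges by (3.5). Let $r\to\infty$ and then $\epsilon\to0$. ‡

We now introduce the limit law. For a continuous path $z$ on $\mathbb R$ and a bounded measurable $F$, put

$$q(z)=v(z(0))\,1\Big\{\int_{-t}^0v(z(s))\,ds>0\text{ for all }t>0\Big\},\qquad Q(F)=\frac{E\{F(Z)q(Z)\}}{\bar v}.\tag{3.8}$$

By continuity, $q\ge0$. Let $S_Z(u)=\inf\{t\ge0:A(t)\ge u\}$.

The following is a Markov renewal theorem of the type due to Kesten (1974) and Alsmeyer (1994). We prove the form needed here by the Choquet–Deny argument used in Feller (1971, Chapter XI).

**Lemma 3.3**

For $v$ as in A5, $Q$ is a probability measure. If $F$ is a test function and $\phi$ is a smooth probability density with compact support, then

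$$h(y,u):=\int\phi(x)\,E_yF\big(Z(S_Z(u+x)+\cdot)\big)\,dx\to Q(F)$$

as $u\to\infty$, uniformly for bounded $y$.

*Proof:* *Step 1: invariance of $Q$.* For the stationary process put

$$A^*(t)=\max_{s\le t}A(s),\qquad S^*(x)=\min\{t\in\mathbb R:A(t)=x\},\qquad\Theta_xZ=Z(S^*(x)+\cdot).$$

These are well defined by (c), and $\Theta_u\Theta_x=\Theta_{u+x}$. Call $s$ a record if $A(s)>A(s')$ for all $s'<s$. The $C^1$ function $A$ maps the records in $(0,t]$ one-to-one onto $(A^*(0),A^*(t)]$, with inverse $S^*$. For bounded measurable $F$, a change of variables gives

$$\int_{A^*(0)}^{A^*(t)}F(\Theta_xZ)\,dx=\int_0^t(Fq)(Z(s+\cdot))\,ds.$$

Since $A^*(t)/t\to\bar v$, the ergodic theorem yields $K^{-1}\int_0^KF(\Theta_xZ)\,dx\to Q(F)$ a.s. Taking $F=1$ shows that $Q$ is a probability. Replacing $F$ by $F\circ\Theta_u$ shows that $Q$ is invariant under $\Theta_u$.

Let $\nu_Q$ be the $Q$-law of $Z(0)$. Since $q$ depends only on the past, the $Q$-law of $Z$ on $[0,\infty)$ is $P_{\nu_Q}$. Also $S^*(u)=S_Z(u)$ for $u>0$, $Q$-a.s., and $S_Z(u)\to\infty$. By (2.4) and invariance, for a test function $F$,

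$$\int h(y,u)\,\nu_Q(dy)\to Q(F).\tag{3.9}$$

*Step 2: compactness.* The function $h$ is bounded by one and is Lipschitz in $u$ with constant $\int|\phi'|$. Let $\phi$ vanish outside $[-c,c]$. The Markov property and (2.4) give, for $t,\ell>0$,

$$|h(y,u)-E_yh(Z(t),u-A(t))|\le2e^{-\ell}+2P_y\Big\{\max_{0\le s\le t+\ell}A(s)\ge u-c\Big\}.$$

So the left side tends to zero as $u\to\infty$, uniformly for bounded $y$. Consequently,

$$|h(y,u)-E_yh(Z(t),u)|\le C\,E_y\min(1,|A(t)|)+o(1).$$

The first term on the right is small for small $t$, uniformly for bounded $y$. By (a), the functions $y\mapsto E_yh(Z(t),u)$ are equicontinuous. The Arzelà–Ascoli argument now shows that every sequence $u_i\to\infty$ has a subsequence along which $h(y,u_i+u)$ converges locally uniformly. The limit $k$ is bounded, continuous and uniformly Lipschitz in $u$, and

$$k(y,u)=E_yk(Z(t),u-A(t)),\qquad t\ge0.\tag{3.10}$$

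The same estimate shows that the translates of $k$ in $u$ are relatively compact. Their limits also satisfy (3.10).

*Step 3: $k$ is constant.* Fix $\epsilon>0$ and put $k_\epsilon(y,u)=k(y,u+\epsilon)-k(y,u)$. Suppose that $m=\sup k_\epsilon>0$. The process $k_\epsilon(Z(t),u-A(t))$ is a bounded continuous martingale, and $Z$ hits the unit ball a.s. By optional stopping, $m$ is also the supremum over $|y|\le1$. After replacing $k$ by a limit of its translates, we may therefore suppose that $k_\epsilon(y^*,0)=m$ for some $y^*$.

Then (3.10) forces $k_\epsilon(Z(t),-A(t))=m$, $P_{y^*}$-a.s. By (b) and continuity,

$$k_\epsilon\Big(z(t),-\int_0^tv(z)\Big)=m$$

for every continuous path $z$ starting at $y^*$. Take a path that moves to a point $y_0$ with $v(y_0)>0$ and stays there. We find that $k_\epsilon(y_0,u)=m$ on a half-line of values of $u$, which contradicts the boundedness of $k$.

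Thus $k_\epsilon\le0$. The same applies to $-k$, so $k$ does not depend on $u$. Letting $t\to\infty$ in (3.10) and using (a) shows that $k$ is constant. By (3.9) the constant is $Q(F)$, whatever the subsequence. ‡

**Theorem 3.2**

Let $X_n$ be given by (1.1), and assume (2.1) and A1–A6. For every event $\Lambda\subset\Omega_0$ with $P(\Lambda)>0$,

$$W_{N_n}\Rightarrow Q\quad\text{in }D(\mathbb R),\text{ under }P(\cdot\mid\Lambda),$$

where $Q$ is defined in (3.8). Moreover, the following are equivalent:

(i) $Q$ is the law of $Z$;

(ii) the limit law of $(X_{N_n}-\theta)/\delta_{N_n}$ is $\pi$;

(iii) $v$ is constant.

*Proof:* Write $P'=P(\cdot\mid\Lambda)$. We first show that, for $F$ and $\phi$ as in Lemma 3.3,

$$\int\phi(x)\,E'F(W_{T(u+x)})\,dx\to Q(F)\quad\text{as }u\to\infty.\tag{3.11}$$

*Step 1: restarting below the level.* By Lemma 3.2 and Theorem 3.1, the $P'$-laws of $U(S(u))$ are asymptotically tight. The set $\mathcal N$ of their limit points is therefore tight. Let $\phi$ vanish outside $[-c,c]$, fix $K>c$, and put $S=S(u-K)$. Consider any sequence $u\to\infty$ along which $U(S)\Rightarrow\nu\in\mathcal N$.

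For bounded continuous $\Psi$ and $r>0$, let

$$\Xi_u=1\{S<\infty,\ |U(S)|\le r\}\,\{\Psi(U(S+\cdot))-E_{U(S)}\Psi(Z)\}.$$

The stopping time $S$ takes countably many values and tends to infinity. Splitting over these values, Lemma 3.1 gives $E(\Xi_u;\Lambda')\to0$ for each $\Lambda'\in\bigcup_n\mathcal F_n$. The variables $\Xi_u$ are uniformly bounded and $\mathcal F_\infty$-measurable. Approximating $P(\Lambda\mid\mathcal F_\infty)$ in $L^1$ therefore gives $E'\Xi_u\to0$. Since $r$ is arbitrary, $U(S+\cdot)\Rightarrow P_\nu$ under $P'$.

By Lemma 3.2, (3.2) and $V_{j-1}\le V_j/\rho$, each $V_{\lceil S\rceil+i}$ with $i\ge-1$ is bounded in $P'$-probability. Theorem 3.1 then shows that, on every interval $[S-1,S+L]$, $Y$ is bounded in probability and $Y-U\to0$ uniformly in probability. Also

$$0<R(S)-(u-K)\le R(S)-R(S-),$$

and the right side tends to zero in probability by (2.3). Another use of (2.3) gives

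$$\big(Y(S+\cdot),\ R(S+\cdot)-(u-K)\big)\Rightarrow(Z,A)\quad\text{on }[0,\infty),\tag{3.12}$$

where $Z$ has law $P_\nu$.

*Step 2: proof of (3.11).* Take a Skorokhod representation of (3.12). The convergence is then locally uniform. For $|x|\le c$, $S(u+x)-S$ is the passage time of the second coordinate over $K+x$. It converges to $S_Z(K+x)$ unless $K+x$ is one of the countably many discontinuities of $S_Z$.

If $Y$ were replaced before time $S$ by the constant $Y(S)$, the left side of (3.11) would therefore tend to $\int h(y,K)\,\nu(dy)$. By (2.4) and (3.12), the effect of this replacement is asymptotically at most

$$2e^{-\ell}+2P_\nu\Big\{\max_{0\le s\le\ell}A(s)\ge K-c\Big\}.$$

Hence the upper limit of the absolute error in (3.11) is at most

$$2e^{-\ell}+\sup_{\nu\in\mathcal N}\Big[\int|h(y,K)-Q(F)|\,\nu(dy)+2P_\nu\Big\{\max_{0\le s\le\ell}A(s)\ge K-c\Big\}\Big].$$

Let $K\to\infty$, using Lemma 3.3 and the tightness of $\mathcal N$. Then let $\ell\to\infty$. This proves (3.11).

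*Step 3: removing the smoothing.* Fix $\ell>0$. Under $Q$, paths are continuous and $v(z(0))>0$. We can therefore choose $r$, then $\Delta\in(0,1)$, then $\epsilon>0$, so that the set $\mathcal O$ of paths with

$$\sup_{[0,1]}|z|<r,\qquad\int_0^\Delta v(z)>3\epsilon,\qquad\sup_{|s|\le\ell,\ |w|\le2\Delta}|z(s+w)-z(s)|<e^{-\ell}$$

has $Q(\mathcal O)>1-e^{-\ell}$. Every continuous member of $\mathcal O$ is an interior point.

Suppose first that $i\epsilon\le\eta<(i+1)\epsilon$ on $\Lambda$, for an integer $i$. Take $\phi$ supported in $[(i-1)\epsilon,i\epsilon]$. By (3.11) and the portmanteau theorem,

$$\limsup_n\int\phi(x)\,P'(W_{T(u_n+x)}\notin\mathcal O)\,dx\le e^{-\ell}.$$

By (2.3), the following holds $P'$-a.s. for all large $n$, simultaneously for all $x$ in the support of $\phi$. If $W_{T(u_n+x)}\in\mathcal O$, then

$$R(S(u_n+x)+\Delta)>u_n+x+2\epsilon>u_n+\eta,$$

and so $0\le S(u_n+\eta)-S(u_n+x)\le\Delta$.

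By A6, $|t_{N_n}-S(u_n+\eta)|\le\Delta$ with probability tending to one. When both bounds hold, (2.4) and the definition of $\mathcal O$ give $\operatorname{dist}(W_{N_n},W_{T(u_n+x)})\le3e^{-\ell}$. Together with (3.11), this yields

$$\limsup_n|E'F(W_{N_n})-Q(F)|\le5e^{-\ell}.$$

For general $\Lambda$, partition by the value of $\lfloor\eta/\epsilon\rfloor$ and use dominated convergence to get the same bound. Letting $\ell\to\infty$ proves the convergence.

*Step 4: the equivalence.* Clearly (iii) implies (i), and (i) implies (ii). Assume (ii), that is, $\nu_Q=\pi$. Since $\nu_Q(v>0)=1$ and $\pi$ has full support, $v\ge0$ everywhere. Then $q(z)=v(z(0))$, so $d\nu_Q/d\pi=v/\bar v$. Hence $v=\bar v$ almost everywhere, and everywhere by continuity. ‡

Two classes of indices with constant $v$ are worth stating separately.

**Corollary 3.3**

Assume (2.1) and A1–A4, and condition on any $\Lambda\subset\Omega_0$ with $P(\Lambda)>0$.

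(i) If $t_{N_n}-u_n$ converges in probability on $\Omega_0$ to a finite random variable, for constants $u_n\to\infty$, then $W_{N_n}\Rightarrow Z$.

(ii) Let $\{T_u,u\ge0\}$ be a nondecreasing family of finite stopping times. If $t_{T_{u+x}}-t_{T_u}\to x$ a.s. on $\Omega_0$ as $u\to\infty$, for each $x>0$, then $W_{T_u}\Rightarrow Z$.

*Proof:* For (i), take $R_n=t_n$ and $v=1$. Then $S(u)-u\to0$.

For (ii), let $R_n=\sup\{u:T_u\le n\}$, with $R_n=0$ if this set is empty or unbounded. This sequence is adapted. By monotonicity, the assumed convergence holds locally uniformly in $x$, a.s. on $\Omega_0$. For large $t$ and $u=R(t)$ we have $t_{T_{u-\epsilon}}\le t<t_{T_{u+\epsilon}}$. Hence, for large $t$ and all $s\in[0,1]$,

$$t_{T_{u+s-2\epsilon}}\le t+s<t_{T_{u+s+2\epsilon}}.$$

Thus $|R(t+s)-R(t)-s|\le2\epsilon$, and A5 holds with $v=1$. Finally $T_u\le T(u)\le T_{u+\epsilon}$, so A6 holds for $N_n=T_{u_n}$ with $\eta=0$. ‡

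Remarks: (1) Part (i) contains Theorem 3.2 of Frees (1983). Take $\gamma_n=1/n$ and $\delta_n=n^{\tau-1/2}$, so that $H=G-1/2+\tau$. His invariance principle gives $\sum_{k\le n}\varepsilon_k=B(n)+o(n^{1/2})$ a.s. on an extended space. Summation by parts then gives A4, with $\xi_n=B(n)-B(n-1)$ and the filtration generated by these increments. Since $t_n-\log n$ converges, his condition on $N_n/m_n$ implies the hypothesis of (i). His limit process is $Z(\log t)+\beta/H$. It has no limit at $t=0$, so his convergence is to be read on $(0,\infty)$.

(2) Let $\gamma_n=1/n$, and let $N_n$ be nondecreasing finite stopping times. Suppose that, for a constant $b>0$, $N_{\lfloor xn\rfloor}/N_n\to x^b$ a.s. for all $x>0$. Then (ii) applies with $T_u=N_{\lfloor e^{u/b}\rfloor}$. The slowly varying factor of $N_n$ may be random.

(3) Adaptedness cannot be dropped from A5. Let $L_i$ maximize $|Y|$ on $[i^3,i^3+i]$. Let $R_n$ be the value at $t_n$ of the piecewise linear function through the points $(L_i,i^3)$. Its slope tends to one, so the rest of A5 holds with $v=1$. However, $S(i^3)-L_i\to0$. Also $|Y(L_i)|\to\infty$ in probability on $\Omega_0$, by (i) and the unboundedness of $Z$. Thus $W_{T(i^3)}$ is not even tight.

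## §4. Fixed-Width Intervals Via SA

We apply Theorem 3.2 to sequential confidence intervals when

$$\gamma_n=\gamma n^{-a},\qquad\delta_n=n^{-b},\qquad0<a<1,\quad b>0,\quad\gamma>0.\tag{4.1}$$

Here (2.1) holds with $\kappa=0$. The proofs are given after the statements.

Fix a vector $c\ne0$. The asymptotic bias and variance of $c'Y_n$ are $\mu=-c'G^{-1}\beta$ and $\sigma^2=c'\Gamma c$. Let $\mu_n$ estimate $\mu$. Given nonnegative, $\mathcal F_{k+1}$-measurable variables $g_k$, put

$$\sigma_n^2=n^{-1}\Big(1+\sum_{k<n}g_k\Big).$$

With $z_{\alpha/2}$ the upper $\alpha/2$ point of $N(0,1)$, define

$$N_d=\min\{n:z_{\alpha/2}\delta_n\sigma_n<d\},\qquad I_n=\big[c'X_n-\delta_n\mu_n\pm z_{\alpha/2}\delta_n\sigma_n\big].$$

The interval $I_{N_d}$ has length less than $2d$. We use the following conditions.

**B1.** $\mu_n\to\mu$ and $\sigma_n\to\sigma$ a.s. on $\Omega_0$.

**B2.** The sums $\sum_{k<n}\gamma_kg_k$ have local rate $g$, where $g\ge0$ is continuous and $\int g\,d\pi=\sigma^2$.

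**Theorem 4.1**

Assume (4.1), A1–A4, B1 and B2. Let $Q$ be given by (3.8) with

$$v(y)=1+\frac{1-g(y)/\sigma^2}{2b},\tag{4.2}$$

and put $n_d=(z_{\alpha/2}\sigma/d)^{1/b}$. As $d\to0$, under $P(\cdot\mid\Omega_0)$, we have $N_d/n_d\to1$ a.s. and $W_{N_d}\Rightarrow Q$. Further,

$$P(c'\theta\in I_{N_d}\mid\Omega_0)\to Q\{z:|c'z(0)-\mu|\le z_{\alpha/2}\sigma\}.$$

The law $Q$ is that of $Z$ if and only if $g\equiv\sigma^2$.

**Corollary 4.2**

Assume (4.1) and A1–A4. If $\mu_n\to\mu$ and $g_n\to\sigma^2$ a.s. on $\Omega_0$, then

$$\lim_{d\to0}P(c'\theta\in I_{N_d}\mid\Omega_0)=1-\alpha.$$

Thus any strongly consistent variance estimator gives a valid rule after it has been averaged once. No rate of convergence is required. The next result shows that strong consistency of $\sigma_n$ itself is not enough.

**Corollary 4.3**

Assume (4.1) and A1–A4 in the scalar RM case $p=c=1$, $b=a/2$, $\beta=\mu_n=0$. Suppose that $X_n$ is adapted and that $E(\xi_n^4\mid\mathcal F_n)$ is bounded by a constant. Take

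$$g_k=k^a(X_k-\bar X_k)^2,\qquad\bar X_k=k^{-1}\sum_{i\le k}X_i.$$

Then, under $P(\cdot\mid\Omega_0)$, $\sigma_n\to\sigma$ and $N_d/n_d\to1$ a.s. The limit law of $Y_{N_d}/\sigma$ has density

$$a^{-1}(1+a-y^2)_+\;P\Big\{\int_0^t(1+a-O(s)^2)\,ds>0\text{ for all }t>0\ \Big|\ O(0)=y\Big\}\tag{4.3}$$

with respect to $N(0,1)$. Here $O$ is the centered stationary Gaussian process with covariance $e^{-|s|}$. In particular, the coverage tends to one if $z_{\alpha/2}\ge\sqrt{1+a}$.

Remarks: The law (4.3) depends on $a$ alone and is concentrated on $[-\sqrt{1+a},\sqrt{1+a}]$. Nominal 90% and 95% intervals based on this estimator therefore have limiting coverage one, for every $a\in(0,1)$. So the theorem of Frees, with its original condition on the indices, is false for each of these gains.

*Proof of Theorem 4.1:* Work on $\Omega_0$. Since $N_d\to\infty$, comparing the stopping inequality at $N_d$ and $N_d-1$ gives $N_d/n_d\to1$. Put

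$$R_n=\frac{\gamma}{1-a}\,(\delta_n\sigma_n/\sigma)^{-(1-a)/b}.$$

This sequence is adapted, and $R_n\sim n\gamma_n/(1-a)\to\infty$. Moreover, $N_d=T(u)$ with $u=\gamma n_d^{1-a}/(1-a)$. For $m\ge n$,

$$\log\frac{R_m}{R_n}=(1-a)\Big\{\Big(1+\frac1{2b}\Big)\log\frac mn-\frac1{2b}\log\frac{m\sigma_m^2}{n\sigma_n^2}\Big\}.\tag{4.4}$$

Let $t\in[t_n,t_{n+1})$ and $t+s\in[t_m,t_{m+1})$, where $0\le s\le1$. Then $m-n=O(n^a)$. Uniformly in $s$, we have $\gamma_m/\gamma_n\to1$ and $n\gamma_n\log(m/n)=s+o(1)$. The last logarithm in (4.4) is nonnegative, so $R_m-R_n$ is bounded above, as A5 requires.

If $|Y|\le r$ on $[t,t+1]$, then B1, B2 and the identity $m\sigma_m^2-n\sigma_n^2=\sum_{k=n}^{m-1}g_k$ give

$$n\gamma_n\log\frac{m\sigma_m^2}{n\sigma_n^2}=\sigma^{-2}\int_t^{t+s}g(Y)+o(1).$$

Substitution in (4.4) yields $R_m-R_n=\int_t^{t+s}v(Y)+o(1)$, with $v$ as in (4.2) and $\bar v=1$. So A5 holds, and Theorem 3.2 applies along every sequence $d\to0$.

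Finally, $c'\theta\in I_n$ exactly when $|c'Y_n-\mu_n|\le z_{\alpha/2}\sigma_n$. The coverage limit follows from B1 and the absolute continuity of $\nu_Q$. ‡

*Proof of Corollary 4.2:* Conditions B1 and B2 hold with $g\equiv\sigma^2$. ‡

For Corollary 4.3 we need a version, under our assumptions, of the quadratic strong law of Pelletier (1998).

**Lemma 4.1**

Assume (4.1) and A1–A4, and let $E(|\xi_n|^4\mid\mathcal F_n)$ be bounded by a constant. If $\chi$ is continuous and $|\chi(y)|\le C(1+|y|^2)$, then

$$n^{-1}\sum_{k\le n}\chi(Y_k)\to\int\chi\,d\pi\quad\text{a.s. on }\Omega_0.$$

*Proof:* The moment bound survives the modification made at the start of §3. By the inequalities of Burkholder and Minkowski, $E\{\omega_j^4\mid\mathcal F(j-1)\}\le C$.

Chow's (1965) strong law implies that martingale differences with bounded conditional moments of order $4/3$ have averages tending to zero a.s. Apply it to $\omega_j^3-E\{\omega_j^3\mid\mathcal F(j-1)\}$. Since $V_j^3\le(1-\rho)^{-2}\sum_{i\le j}\rho^{j-i}\omega_i^3$, we obtain

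$$\limsup_{J\to\infty}J^{-1}\sum_{j\le J}V_j^3\le C\quad\text{a.s.}\tag{4.5}$$

By Theorem 3.1 and (4.5), the intervals $[j-1,j]$ with $V_j>r$ contribute $O(1/r)$ to the long-run time averages of $|\chi(Y)|$ and $|\chi(U)|$. On the other intervals $U$ is bounded and $\chi(Y)-\chi(U)\to0$ uniformly. To prove that $t^{-1}\int_0^t\chi(Y)\to\int\chi\,d\pi$, it therefore suffices to treat $U$ and bounded $\chi$.

Given $r$ and $\epsilon$, use (a) to choose an integer $L$ such that

$$\Big|E_y\int_{L-1}^L\chi(Z)-\int\chi\,d\pi\Big|<\epsilon\quad\text{for }|y|\le C_1(1+r).$$

Let $x_j=\int_{j+L-1}^{j+L}\chi(U)$. Along each residue class modulo $L$, the variables $x_j-E\{x_j\mid\mathcal F(j)\}$ are bounded martingale differences, so their averages tend to zero. By Lemma 3.1 and (4.5), the averages of $E\{x_j\mid\mathcal F(j)\}$ are eventually within $2\epsilon+O(1/r)$ of $\int\chi\,d\pi$. This proves convergence of the time averages.

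Equivalently, $\sum_{k\le n}\gamma_k\{\chi(Y_k)-\int\chi\,d\pi\}=o(n^{1-a})$. Summation by parts completes the proof. ‡

*Proof of Corollary 4.3:* Lemma 4.1 gives $\sum_{k\le n}Y_k=o(n)$. By summation by parts,

$$\bar X_n-\theta=n^{-1}\sum_{k\le n}k^{-a/2}Y_k=o(n^{-a/2}).$$

Hence $g_k=(Y_k+o(1))^2$, and B2 holds with $g(y)=y^2$. Lemma 4.1 with $\chi(y)=y^2$ gives B1.

Theorem 4.1 now applies with $v(y)=(1+a-y^2/\sigma^2)/a$. The process $Z/\sigma$ is reversible and has the law of $O(G\,\cdot)$. The positivity event in (3.8) is unchanged by this rescaling of time, which gives (4.3). ‡
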